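# GraB Can Take Larger Steps: The Sharp $n^{2/3}$ Threshold for Online Data Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Balancing (GraB) orders the $n$ training examples using the gradients of the previous epoch. Lu, Guo and De Sa proved that $T$ steps of GraB attain the rate $\tilde O(T^{-2/3}+n/T)$ on smooth non-convex objectives. The second term comes from a step size of order $1/n$, and it dominates for the first $n^2$ epochs. We show that GraB with randomized balancing tolerates step sizes of order $n^{-2/3}$ and converges at the rate $\tilde O(T^{-2/3}+n^{2/3}/T)$. This needs no new assumption on the loss, no extra gradient evaluations, and only the original $O(d)$ memory in dimension $d$. Under the Polyak–Łojasiewicz (PL) condition with condition number $\kappa$, the $\tilde O(T^{-2})$ rate then holds after $\tilde O(1+\kappa/n^{1/3})$ epochs instead of $\tilde O(\kappa)$. We also prove lower bounds in dimension four, allowing adaptive orders and adaptive step sizes, which show that the exponent $2/3$ and the threshold $\kappa/n^{1/3}$ are optimal up to logarithms.

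## 1 Introduction

Training a model on $n\ge2$ examples amounts to minimizing $f(w)=\frac1n\sum_{i=1}^n f_i(w)$ over $w\in\mathbb R^d$, where $f_i$ is the loss on example $i$. Permutation-based SGD runs

$$w_{t+1}=w_t-\alpha_t\nabla f_{i_t}(w_t),\qquad t=0,1,\dots,T-1,\tag{1}$$

and uses each index once in every epoch of $n$ steps. Random Reshuffling (RR) draws the order uniformly. GraB (Lu, Guo and De Sa, 2022) builds it from the previous epoch's gradients, so that the errors of consecutive steps cancel. Its main theorem improves the leading term of RR from $n^{1/3}T^{-2/3}$ to $T^{-2/3}$.

That theorem treats a whole epoch as one gradient step, which forces $\alpha=O(1/n)$ and adds a term $n/T$. As a result, the guarantee is never better than that of full-batch gradient descent. In the PL case the fast rate requires at least $\kappa$ epochs. The restriction looks natural, because larger steps make the gradients that determined the order more stale. We therefore ask:

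> *How far can the model move in one epoch before an order built from stale gradients stops helping?*

We find that it can move a factor $n^{1/3}$ farther than was known and, up to logarithms, no farther. Our contributions are as follows.

- We improve the main theorem of GraB, replacing $n/T$ by $n^{2/3}/T$ and the PL requirement of $\kappa$ epochs by $1+\kappa/n^{1/3}$ (Section 3).
- We prove a structural property of GraB's orders. Their prefix sums split into a bounded part and a part that grows like a random walk, at all parameter values simultaneously (Section 4).
- We prove matching lower bounds for methods that choose both examples and step sizes adaptively, with unlimited memory (Section 5).

## 2 Related Work

Mishchenko et al. (2020) give the non-convex rate $O(n^{1/3}T^{-2/3}+n/T)$ for RR. GraB combines the reordering of Harvey and Samadi (2014) with the self-balancing walk of Alweiss et al. (2021). Later work added distributed training (Cooper et al., 2023), a unified analysis (Li et al., 2025), and dependence on rank in place of dimension (Carrell et al., 2025). These analyses all use steps of order $1/n$.

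Larger steps are known in other settings. Koloskova et al. (2024) analyze general orders over windows of length $1/(\alpha L)$, where $L$ is the smoothness constant, and we borrow this device. Their bounds for shuffling have a noise term that grows with $n$. Liu (2026) allows large steps for RR when every $f_i$ is convex. Safran and Shamir (2021) show that RR does not beat with-replacement SGD in fewer than $\kappa$ epochs. For strongly convex $f_i$, Kim et al. (2025) show that a better order exists in that regime, but it is built from the gradients at the unknown minimizer.

The factor $n^{2/3}$ is familiar from non-convex SVRG (Reddi et al., 2016; Allen-Zhu and Hazan, 2016), where it comes from a similar balance between staleness and averaging. SPIDER attains $\sqrt n$ (Fang et al., 2018). These methods change the update (1) and evaluate additional gradients.

For lower bounds, Cha et al. (2023) prove $\Omega(T^{-2})$ for arbitrary orders with a constant step size. Drori and Shamir (2020) treat adaptive step sizes under independent noise in high dimension.

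## 3 GraB with Large Step Sizes

Let $T=nK$ and $w_{k,t}=w_{(k-1)n+t}$, so that epoch $k$ runs from $w_{k,0}$ to $w_{k,n}$. Unmarked norms are Euclidean, and $C,c$ denote positive absolute constants.

Algorithm 1 is GraB. Its signs come from the walk of Alweiss et al. (2021), normalized by a running maximum in the spirit of kernel halving (Dwivedi and Mackey, 2024; Carrell et al., 2025). The map $\operatorname{clip}$ projects onto $[-1,1]$, and $0/0=0$.

> **Algorithm 1: GraB with randomized balancing.**
>
> **Input:** $w_0$, any order $\sigma_1$, stale mean $m_1=0$, step size $\alpha$, and $A=2\log(8dT/\delta)$ with $\delta\in(0,1)$.
>
> For $k=1,\dots,K$, set $s=0$, $B=0$, $m_{k+1}=0$, and for $t=1,\dots,n$:
>
> 1. Compute $v=\nabla f_{\sigma_k(t)}(w_{k,t-1})$ and set $w_{k,t}=w_{k,t-1}-\alpha v$.
> 2. Set $g_{k,t}=v-m_k$, $\ m_{k+1}\leftarrow m_{k+1}+v/n$, and $B\leftarrow\max\{B,\|g_{k,t}\|\}$.
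> 3. Draw $\epsilon_{k,t}\in\{\pm1\}$ with mean $-\operatorname{clip}\big(\langle s,g_{k,t}\rangle/(AB^2)\big)$, and set $s\leftarrow s+\epsilon_{k,t}g_{k,t}$.
> 4. Put $\sigma_k(t)$ in the first free position of $\sigma_{k+1}$ if $\epsilon_{k,t}=+1$, and in the last free position otherwise.

**Table 1.** Dependence on $n$ and $T$, without logarithms.

| | Non-convex rate | PL rate | Epochs needed for the PL rate |
|---|---|---|---|
| RR | $n^{1/3}T^{-2/3}+n/T$ | $nT^{-2}$ | $\kappa$ |
| GraB, earlier analyses | $T^{-2/3}+n/T$ | $T^{-2}$ | $\kappa$ |
| **GraB, Theorem 1** | $T^{-2/3}+n^{2/3}/T$ | $T^{-2}$ | $1+\kappa/n^{1/3}$ |
| **Lower bound, Theorem 3** | $T^{-2/3}+\min\{n^{2/3}/T,\,T^{-1/2}\}$ | $T^{-2}$ | $\kappa/n^{1/3}$ |

**Assumption 1 (Smoothness).** There are constants $0<L\le M\le\sqrt n\,L$ such that, for all $i,w,v$,
$$\|\nabla f_i(w)-\nabla f_i(v)\|\le\min\{L\|w-v\|,\ M\|w-v\|_\infty\}.$$

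**Assumption 2 (Bounded gradient error).** For some $\varsigma>0$, the errors $z_i(w)=\nabla f_i(w)-\nabla f(w)$ satisfy $\|z_i(w)\|\le\varsigma$ for all $i,w$.

**Assumption 3 (PL condition).** For some $\mu\in(0,L]$ and all $w$, we have $\|\nabla f(w)\|^2\ge2\mu(f(w)-f^*)$, where $f^*=\inf f$.

**Remarks on the assumptions.** The constant $M$ is the $L_{2,\infty}$ of Lu, Guo and De Sa. Their smoothness assumption implies ours with $L=M$, and a smaller $L$ only improves the result. We write
$$\bar L=(n^2M^2L)^{1/3},\qquad \kappa=M/\mu,$$
so that $\sqrt n\,M\le\bar L\le n^{2/3}M$. We fix a positive $F\ge f(w_0)-f^*$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\bar\alpha=c/(A^{3/2}\bar L)$ and $k_0=\lceil11\log T\rceil+1$. Each of the following holds for Algorithm 1 with probability at least $1-\delta$.*

*(i) With $\alpha=\min\{\bar\alpha,\ (F/(A^2M^2\varsigma^2T))^{1/3}\}$,*
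$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(w_t)\|^2\le C\left[\Big(\frac{AM\varsigma F}{T}\Big)^{2/3}+\frac{A^{3/2}\bar LF}{T}+\frac{k_0\varsigma^2}{K}\right].$$

*(ii) Suppose $K\ge2k_0$ and the step size is $0$ for the first $k_0$ epochs and as in (i) afterwards. Then the average over $k_0n\le t<T$ obeys the same bound, with $\varsigma^2/T^2$ in place of $k_0\varsigma^2/K$.*

*(iii) Let Assumption 3 also hold, and put $\Theta=\log\big(T^2(1+\mu F/\varsigma^2)\big)$. If $K\ge C\Theta\big(1+A^{3/2}\bar L/(n\mu)\big)$, then the constant step size $\alpha=8\Theta/(\mu T)$ gives*
$$f(w_T)-f^*\le \frac{C\,\Theta^2A^2M^2\varsigma^2}{\mu^3T^2}.$$

**Improvement over the earlier theorem.** Theorem 3 of Lu, Guo and De Sa has the same first term as (i), followed by terms of order at least $nMF/T+\varsigma^2/K$. Part (i) gains a factor of at least $n^{1/3}$ on the former, up to logarithms, and loses a logarithm on the latter. Part (ii) makes the latter negligible. Part (iii) gives the same PL rate after $\tilde O(1+\kappa/n^{1/3})$ epochs.

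We average over all iterates, whereas the earlier theorem averages over the starts of epochs. This change is necessary. An average over epoch starts includes $\|\nabla f(w_0)\|^2/K$, which can equal $2LF/K$.

**Iteration complexity.** For $\varepsilon^2\le MF$, part (ii) reaches gradient norm $\varepsilon$ within
$$\tilde O\Big(n+\frac{n^{2/3}MF}{\varepsilon^2}+\frac{M\varsigma F}{\varepsilon^3}\Big)\tag{2}$$
steps. For $\varepsilon\ge\varsigma n^{-2/3}$ this is the complexity of non-convex SVRG, obtained by reordering alone.

If only Euclidean smoothness is known and $d\le n$, we may take $M=\sqrt d\,L$. Up to logarithms, both main terms are then those of RR multiplied by $(d/n)^{1/3}$.

## 4 Why Stale Orders Stay Good

Write $P_k(j;w)=\sum_{t\le j}z_{\sigma_k(t)}(w)$ for the prefix sums of the gradient errors at $w$. Measure staleness by
$$D_k=\max_t\|z_{\sigma_k(t)}(w_{k,0})-g_{k,t}\|.$$
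Earlier analyses add up the staleness errors with the triangle inequality. The next theorem shows that they cancel.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and run Algorithm 1 with any step sizes fixed in advance. Put $\gamma=\sqrt3/2$ and $\Lambda=\min\{C_1A^{3/2},\,2\sqrt n\}$ for a suitable absolute constant $C_1\ge1$. With probability at least $1-\delta$, for all $2\le k\le K$ and all $w\in\mathbb R^d$,*
$$P_k(j;w)=U_k(j)+V_k(j;w),$$
*where $U_k$ does not depend on $w$, $U_k(0)=U_k(n)=0$, and*
$$u_k:=\max_j\|U_k(j)\|_\infty\le A\varsigma+A\sum_{l=2}^{k-1}2^{l-k}D_l,\tag{3}$$
$$\|V_k(j;w)-V_k(j';w)\|\le H_k(w)\sqrt{|j-j'|+2\Lambda^2}.\tag{4}$$
*Here*
$$H_k(w)=\gamma^{k-2}\sqrt n\,\varsigma+\sqrt2\,\Lambda\sum_{l=2}^{k-1}\gamma^{k-l}\Big(D_l+M\|w-w_{l,0}\|+\frac\varsigma T\Big).$$

The halving behind (3) is due to Harvey and Samadi (2014). The new observation is that the same reordering also contracts a square-root Hölder seminorm, which gives (4). Uniformity in $w$ is essential, because the iterates depend on the order.

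**Where $n^{2/3}$ comes from.** The following calculation is informal, and the proofs are in the appendix. Take $L=M$ and gradients of norm about $G$. The model moves by $\alpha nG$ per epoch, so each gradient is stale by $\alpha nLG$. Over a window of $b=1/(\alpha L)$ steps, (4) reduces the average error to $\alpha nLG/\sqrt b=n(\alpha L)^{3/2}G$. This is below $G$ when $\alpha L<n^{-2/3}$.

## 5 The Threshold Is Optimal

An *adaptive ordering method* runs (1) from $w_0=0$ and never repeats an index within an epoch. It chooses $i_t$ and $\alpha_t\in[0,1/M]$ as arbitrary measurable functions of a random seed and the earlier observations $(f_{i_s}(w_s),\nabla f_{i_s}(w_s))_{s<t}$. This class contains RR, GraB, and offline herding of stale gradients, with any step-size schedule in this range.

**Theorem 3.** *Fix an adaptive ordering method, $n\ge2$ and $T\ge1$, and let $\ell=\log(2nT)$. In each case below there is an instance on $\mathbb R^4$, satisfying Assumptions 1 and 2 with $L=M$, on which the conclusion holds with probability at least $1/2$.*

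*(i) Suppose $\varsigma\ge C\varepsilon$, $MF\ge C\ell\varepsilon^2$, and*
$$T\le\frac c{\ell^4}\min\Big\{\frac{M\varsigma^2F}{\varepsilon^4},\ \ n+\frac{n^{2/3}MF}{\varepsilon^2}+\frac{M\varsigma F}{\varepsilon^3}\Big\}.$$
*Then $f(w_0)-f^*\le F$ and $\min_{t\le T}\|\nabla f(w_t)\|>\varepsilon$.*

*(ii) Suppose $C\ell\le\kappa\le T$. Then Assumption 3 holds, $f(w_0)-f^*\le\varsigma^2/\mu$, and*
$$\min_{t\le T}f(w_t)-f^*\ge\begin{cases}\dfrac{c\,\kappa\varsigma^2}{\ell^3\mu T}&\text{if }T\le c\,\kappa n^{2/3}/\ell^4,\\[2ex]\dfrac{c\,\kappa^2\varsigma^2}{\ell^2\mu T^2}&\text{otherwise.}\end{cases}$$

**Consequences.** The first entry of the minimum in (i) is the complexity of with-replacement SGD (Ghadimi and Lan, 2013), and the second is (2). So, up to logarithms, no adaptive ordering method beats the better of SGD and GraB.

For $\kappa\ge n^{1/3}$, Theorems 1(iii) and 3(ii) exhibit a jump at $K\approx\kappa/n^{1/3}$. Across a polylogarithmic factor in the number of epochs, the best worst-case error falls from $\tilde\Omega(\varsigma^2/(\mu n^{2/3}))$ to $\tilde O(\varsigma^2/(\mu n^{4/3}))$.

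## 6 Conclusion

GraB keeps its fast rate with steps $n^{1/3}$ times larger than earlier theory allowed, and no adaptive ordering method improves the resulting exponent. Our upper bound uses random signs, so it does not cover the deterministic greedy rule in the original GraB experiments. Our lower bound concerns the iterates of (1). It does not cover methods that evaluate extra gradients or choose a step size after seeing the current gradient.

## Appendix A: Theoretical Analysis

We prove the three theorems first and collect the technical lemmas in Section A.4.

### A.1 Proof of Theorem 1

Work on the event of Theorem 2, with $0<\alpha\le\bar\alpha$. Call an epoch *active* if its step size is $\alpha$.

Let $b=\min\{n,\lfloor1/(8\alpha L)\rfloor\}$. Split each epoch into $\lceil n/b\rceil$ consecutive windows of nearly equal length. Every window then has length in $[b/2,b]$. Since $\alpha M\sqrt n\le\alpha\bar L\le cA^{-3/2}$, we have $\alpha L\Lambda^2\le2C_1c$. For small $c$ it follows that
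$$\frac1b\le\frac1n+16\alpha L,\qquad\Lambda^2\le4b.\tag{5}$$

As is standard, we use virtual iterates to remove the bounded part of the noise. For $k>k_0$ define
$$\tilde w_{k,t}=w_{k,t}+\alpha U_k(t),\qquad e_k=\alpha Mu_k+\frac6{\sqrt b}\max_tH_k(\tilde w_{k,t}),\qquad \nu_k=\nu:=\alpha AM\varsigma+\frac\varsigma T.$$
For $k\le k_0$ let $\tilde w_{k,t}=w_{k,t}$, and let $e_k=\nu_k=\varsigma$ if the epoch is active. Virtual and actual iterates agree at all epoch boundaries.

For an active epoch let
$$G_k^2=\frac1n\sum_{\text{windows }(a,a+h]}h\,\|\nabla f(\tilde w_{k,a})\|^2.$$
For an inactive epoch let $G_k=e_k=\nu_k=0$. For a sequence $(x_k)$ write $|x|_\rho^2=\sum_{k=1}^K\rho^{K-k}x_k^2$.

*Parts (i) and (ii).* Summing (9) of Lemma 1 over all windows of the active epochs gives
$$\tfrac14|G|_1^2\le\frac F{\alpha n}+6|e|_1^2.$$
By Lemma 2, $|G|_1^2+|e|_1^2\le C\big(F/(\alpha n)+\sum_k\nu_k^2\big)$. Then (10) yields
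$$\frac1T\sum_{t\text{ in active epochs}}\|\nabla f(w_t)\|^2\le C\Big(\frac F{\alpha T}+\frac1K\sum_k\nu_k^2\Big).$$
In (i), $\frac1K\sum_k\nu_k^2\le\nu^2+k_0\varsigma^2/K$. In (ii), it is at most $\nu^2$, and at least $T/2$ steps are active. Substituting $\alpha$ proves both parts.

*Part (iii).* The condition on $K$ ensures $\alpha\le\bar\alpha$, $K\ge2k_0$ and $K\ge10\Theta$. Hence $\rho=e^{-\alpha n\mu/4}=e^{-2\Theta/K}$ satisfies $\rho\ge0.8$ and $1-\rho\ge\alpha n\mu/5$.

Apply the PL condition to half of the gradient term in (9):
$$f(\tilde w_{k,a+h})-f^*\le e^{-\alpha h\mu/4}\big(f(\tilde w_{k,a})-f^*\big)-\frac{\alpha h}8\|\nabla f(\tilde w_{k,a})\|^2+6\alpha he_k^2.$$
Within one epoch, every product of these exponential factors lies in $[\rho,1]$. Therefore
$$f(w_{k,n})-f^*\le\rho\big(f(w_{k,0})-f^*\big)-\frac{\alpha n}{10}G_k^2+6\alpha ne_k^2.$$
Unrolling and applying Lemma 2,
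$$f(w_T)-f^*\le\rho^KF+C\alpha n\sum_k\rho^{K-k}\nu_k^2\le\rho^KF+\frac C\mu\big(\rho^{K-k_0}\varsigma^2+\nu^2\big).$$
Finally, $\rho^K\le\rho^{K-k_0}\le e^{-\Theta}$, $\ e^{-\Theta}(F+\varsigma^2/\mu)=\varsigma^2/(\mu T^2)$, and $\nu\le9\Theta AM\varsigma/(\mu T)$. This proves (iii). ∎

### A.2 Proof of Theorem 2

Work on the event of Lemma 4. Fix $w$ and suppress it from the notation. For $0\le t\le n$ define
$$Z_k(t)=\sum_{i\le t}\epsilon_{k,i},\qquad S_k(t)=\sum_{i\le t}\epsilon_{k,i}g_{k,i},\qquad Q_k(t)=\sum_{i\le t}\epsilon_{k,i}\big(z_{\sigma_k(i)}(w)-g_{k,i}\big).$$

*Extensions to $\mathbb Z$.* Since $P_k(0)=P_k(n)=0$, we can extend $P_k$ to an odd, $2n$-periodic function. For $Y\in\{Z_k,S_k,Q_k\}$, put $\hat Y(x)=Y(\min\{x,2n-x\})$ for $0\le x\le2n$, and extend $\hat Y$ to an odd, $4n$-periodic function.

If $\|Y(t)-Y(t')\|\le h\sqrt{|t-t'|}$ on $\{0,\dots,n\}$, then
$$\|\hat Y(x)-\hat Y(x')\|\le h\sqrt{2|x-x'|}\quad\text{for all }x,x'\in\mathbb Z.\tag{6}$$
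Indeed, the bound without the factor 2 holds between consecutive multiples of $2n$, and $\hat Y$ vanishes at those multiples.

*Reordering as subsampling.* Form the list $\sigma_k(1),\dots,\sigma_k(n),\sigma_k(n),\dots,\sigma_k(1)$. Mark its entries $\epsilon_{k,1},\dots,\epsilon_{k,n},-\epsilon_{k,n},\dots,-\epsilon_{k,1}$. The entries marked $+1$, read from left to right, are exactly $\sigma_{k+1}$.

Over the first $x$ entries, the marks sum to $\hat Z_k(x)$, the errors $z_i(w)$ sum to $P_k(x)$, and the errors multiplied by their marks sum to $\hat S_k(x)+\hat Q_k(x)$.

For $0\le j\le n$, choose $\psi(j)$ so that exactly $j$ of the first $\psi(j)$ marks are $+1$, with $\psi(0)=0$ and $\psi(n)=2n$. Then
$$2j=\psi(j)+\hat Z_k(\psi(j)),\qquad 2P_{k+1}(j)=(P_k+\hat S_k+\hat Q_k)(\psi(j)).\tag{7}$$
Extend $\psi$ by $\psi(-j)=-\psi(j)$ and $\psi(j+2n)=\psi(j)+4n$. By oddness and periodicity, (7) holds for all $j\in\mathbb Z$.

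*Contraction.* Let $x=|\psi(j)-\psi(j')|$. By (6), (7) and Lemma 4(b),
$$x\le2|j-j'|+\Lambda\sqrt{2x}\le2|j-j'|+\tfrac13x+\tfrac32\Lambda^2.$$
Hence $x+2\Lambda^2\le3(|j-j'|+2\Lambda^2)$. In terms of the seminorm
$$[V]=\sup_{j,j'\in\mathbb Z}\frac{\|V(j)-V(j')\|}{\sqrt{|j-j'|+2\Lambda^2}},$$
this says that
$$[V\circ\psi]\le\sqrt3\,[V].\tag{8}$$

Set $U_2=0$ and $U_{k+1}=\frac12(U_k+\hat S_k)\circ\psi$, where $\psi$ is the map of epoch $k$. Each $U_k$ is independent of $w$. It is odd and $2n$-periodic, so it vanishes at $0$ and $n$. Lemma 4(a) gives $u_{k+1}\le\frac12u_k+\frac12A(\varsigma+D_k)$, which proves (3).

By (7), $V_k=P_k-U_k$ satisfies $V_{k+1}=\frac12(V_k+\hat Q_k)\circ\psi$. By (6), (8) and Lemma 4(c),
$$[V_{k+1}]\le\gamma[V_k]+\gamma\sqrt2\,\Lambda\big(D_k+M\|w-w_{k,0}\|+\varsigma/T\big).$$
Also $\|P_2(j)-P_2(j')\|\le\varsigma\min\{|j-j'|,n\}$, so $[V_2]\le\sqrt n\,\varsigma$. Unrolling gives $[V_k]\le H_k(w)$, which is (4). ∎

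### A.3 Proof of Theorem 3

Take $\lambda$ and $C_0$ from Lemma 5, and let $M_0=M/(1600\lambda)$. For $u>0$, rescale the instance of that lemma by replacing $f_i$ with $w\mapsto(u^2/M_0)f_i(M_0w/u)$.

Steps of size at most $1/M$ on the rescaled instance correspond to steps of size at most $1/(1600\lambda)$ on the original. The rescaled instance has smoothness $C_0M_0\le M$, gradient error at most $C_0ru$, initial gap at most $C_0Nu^2/M_0$, and PL constant $M_0/(C_0N)$. The conclusion of Lemma 5 becomes
$$\|\nabla f(w_t)\|\ge u/2,\qquad f(w_t)-f^*\ge Nu^2/M_0.$$

*Part (i).* Take $u=4\varepsilon$, $N=\lfloor M_0F/(C_0u^2)\rfloor\ge1$ and $r_0=\lfloor\varsigma/(C_0u)\rfloor\ge1$. Write $\mathcal N=MF/\varepsilon^2$ and $\mathcal R=\varsigma/\varepsilon$, so that $N\ge c\mathcal N/\lambda$ and $r_0\ge c\mathcal R$. We use Lemma 5 in three ways.

- Case (a) with $r=r_0$ covers $T\le c\,\mathcal N\mathcal R/\lambda$.
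- Case (b) with $r=\min\{r_0,\lfloor n^{1/3}/\sqrt\lambda\rfloor\}$ covers $T\le c\,\mathcal N\min\{\mathcal R^2,n^{2/3}\}/\lambda^4$.
- Case (b) with $r=\min\{r_0,\lfloor\sqrt{n/\lambda}\rfloor\}$ covers $T\le c\min\{\mathcal N\mathcal R^2,n\}/\lambda^4$.

If one of the last two floors is zero, the corresponding range is contained in the first. Together the three ranges contain the one in (i).

*Part (ii).* Take $N=\lfloor M_0/(C_0\mu)\rfloor\ge1$ and $u=\varsigma/(C_0r)$. Then $c\kappa/\lambda\le N\le T$, the PL constant is at least $\mu$, and the initial gap is at most $\varsigma^2/\mu$. The gap stays above $c\varsigma^2/(\mu r^2)$.

Case (a) always applies with $r=\lfloor8T/N\rfloor+1\le C\lambda T/\kappa$, which gives the second bound. For the first, take $r=\lceil\lambda\sqrt{T/(c_0N)}\rceil$, so that $r^2\le C\lambda^3T/\kappa$. If $T\le c\kappa n^{2/3}/\ell^4$, then $r^2\le n^{2/3}/\lambda$ and case (b) applies. ∎

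### A.4 Technical Lemmas

Lemmas 1 and 2 use the setting of Section A.1.

**Lemma 1 (Descent over a window).** *Let $(a,a+h]$ be a window of an active epoch $k$, and let $G=\nabla f(\tilde w_{k,a})$. Then*
$$f(\tilde w_{k,a+h})\le f(\tilde w_{k,a})-\frac{\alpha h}4\|G\|^2+6\alpha he_k^2.\tag{9}$$
*Moreover, for $a\le t\le a+h$,*
$$\|\nabla f(w_{k,t})\|\le2\|G\|+2e_k,\qquad\|\tilde w_{k,t}-\tilde w_{k,a}\|\le\tfrac87\alpha h(\|G\|+2e_k).\tag{10}$$

*Proof.* Write $y=\tilde w_{k,a}$. Let $V=V_k(\cdot\,;y)$ if $k>k_0$, and $V=P_k(\cdot\,;y)$ otherwise. In both cases
$$\|V(t)-V(a)\|\le he_k,\qquad M\|\tilde w_{k,t}-w_{k,t}\|_\infty\le e_k.$$
For $k>k_0$ this follows from (4), (5) and $h\ge b/2$. For $k\le k_0$ it follows from Assumption 2.

The update rule gives
$$\tilde w_{k,t}-y=-\alpha\Big[(t-a)G+V(t)-V(a)+\sum_{i=a+1}^t\big(\nabla f_{\sigma_k(i)}(w_{k,i-1})-\nabla f_{\sigma_k(i)}(y)\big)\Big].$$
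Let $R=\max_{a\le t\le a+h}\|\tilde w_{k,t}-y\|$. Each summand has norm at most $e_k+LR$, so $R\le\alpha h(\|G\|+2e_k+LR)$. Since $\alpha hL\le1/8$, this gives the second bound in (10) and $LR\le(\|G\|+2e_k)/7$. The first bound follows from $\|\nabla f(w_{k,t})\|\le\|G\|+LR+e_k$.

Finally, $\tilde w_{k,a+h}=y-\alpha h(G+E)$ with $\|E\|\le2e_k+LR\le(\|G\|+16e_k)/7$. By $L$-smoothness and $\alpha hL\le1$,
$$f(\tilde w_{k,a+h})\le f(y)-\frac{\alpha h}2\|G\|^2+\frac{\alpha h}2\|E\|^2.$$
Substituting $\|E\|^2\le(2\|G\|^2+512e_k^2)/49$ proves (9). ∎

**Lemma 2 (Absorbing the staleness).** *If the constant $c$ in $\bar\alpha$ is small enough, then for every $\rho\in[0.8,1]$,*
$$|e|_\rho^2\le\frac1{100}|G|_\rho^2+C\sum_k\rho^{K-k}\nu_k^2.$$

*Proof.* The constants $C$ below do not depend on $c$. Define
$$\Delta_k=\max_t\|\tilde w_{k,t}-w_{k,0}\|+\max_t\|\tilde w_{k,t}-w_{k,t}\|_\infty,\qquad W_k=\sum_{l\le k}\gamma^{k-l}\Delta_l.$$
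Then $\|w_{l,t}-w_{l,0}\|_\infty\le\Delta_l$. For $l\ge2$ this gives $\|m_l-\nabla f(w_{l,0})\|\le2M\Delta_{l-1}$, and hence $D_l\le M(\Delta_l+2\Delta_{l-1})$. Also $\|\tilde w_{k,t}-w_{l,0}\|\le\Delta_l+\dots+\Delta_k$ for $l\le k$.

For $k>k_0$ we have $\gamma^{k-2}\sqrt n\le1/T$. Substituting these bounds into Theorem 2 and summing geometric series,
$$u_k\le A\varsigma+CAMW_k,\qquad\max_tH_k(\tilde w_{k,t})\le C\Lambda(MW_k+\varsigma/T).\tag{11}$$

Put $\theta=\alpha AM+\Lambda/\sqrt b$ and $\omega=\alpha AM+\theta\alpha nM$. By (5), $\theta\le3$ and
$$\omega\le\alpha AM+A\alpha^2M^2n+\Lambda\alpha M\sqrt n+4\Lambda(\alpha\bar L)^{3/2}\le Cc.$$
The last summand is the one that limits the step size.

Let $X_k=\theta M\Delta_k$ and $Y_k=\theta MW_k$. By (11),
$$e_k\le C(\nu_k+Y_k),\tag{12}$$
and this is trivially true for $k\le k_0$ as well.

Summing the second bound in (10) over the windows of an epoch and using Cauchy–Schwarz,
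$$\Delta_k\le\tfrac87\alpha n(G_k+2e_k)+\alpha u_k\mathbf 1_{k>k_0},$$
where the last term is absent for $k\le k_0$. Multiply by $\theta M$ and use (11) and (12). For every $k$,
$$X_k\le C\omega(G_k+Y_k)+C\nu_k.\tag{13}$$

Since $Y_k=\sum_{l\le k}\gamma^{k-l}X_l$ and $\gamma/\sqrt\rho<0.97$, Young's convolution inequality gives $|Y|_\rho\le C|X|_\rho$. For small $\omega$, (13) therefore implies $|Y|_\rho\le C\omega|G|_\rho+C|(\nu_k)|_\rho$. Insert this into (12), square, and take $c$ small. ∎

For Lemmas 3 and 4, condition on everything before epoch $k$ and drop the index $k$. The signs of an epoch do not affect that epoch's iterates, so $\sigma$ and $g_1,\dots,g_n$ are now fixed. Let $B_t=\max_{i\le t}\|g_i\|$.

**Lemma 3 (The signs are sub-Gaussian).** *There is a random vector $\tilde\epsilon\in\mathbb R^n$ with the following properties.*

*(a) With probability at least $1-\delta/(2K)$, $\tilde\epsilon=\epsilon$ and $\|\sum_{i\le t}\epsilon_ig_i\|_\infty\le AB_t$ for all $t$.*

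*(b) For any fixed vectors $v_1,\dots,v_n$ and any $x>0$,*
$$\Pr\Big(\Big\|\sum_t\tilde\epsilon_tv_t\Big\|^2>8x\sum_t\|v_t\|^2\Big)\le2e^{-x}.$$

*Proof.* Let $\eta_t=\epsilon_t-\mathbb E[\epsilon_t\mid\epsilon_1,\dots,\epsilon_{t-1}]$. Hoeffding's lemma gives $\mathbb Ee^{\langle a,\eta\rangle}\le e^{\|a\|^2/2}$ for all $a\in\mathbb R^n$. Define the unclipped recursion, starting from $\tilde s_0=0$:
$$\beta_t=\frac{\langle\tilde s_{t-1},g_t\rangle}{AB_t^2},\qquad\tilde\epsilon_t=\eta_t-\beta_t,\qquad\tilde s_t=\tilde s_{t-1}+\tilde\epsilon_tg_t.$$
All three quantities are fixed linear functions of $\eta$.

Put $E_t=\|\tilde s_t\|^2/(AB_t^2)$ and $E_0=0$. For any real input $\eta$, since $B_t$ is nondecreasing and $A\ge2$,
$$E_t-E_{t-1}\le2\tilde\epsilon_t\beta_t+\tilde\epsilon_t^2/A\le\eta_t^2-\tilde\epsilon_t^2/2.$$
Summing shows that $\eta\mapsto\tilde\epsilon$ has operator norm at most $\sqrt2$, and that $\eta\mapsto\tilde s_t$ has operator norm at most $\sqrt A\,B_t$.

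Consequently $\beta_t$ is sub-Gaussian with variance proxy $1/A$, and each coordinate of $\tilde s_t$ has variance proxy $AB_t^2$. Outside an event of probability $2n(d+1)e^{-A/2}\le\delta/(2K)$, we have $|\beta_t|\le1$ and $\|\tilde s_t\|_\infty\le AB_t$ for all $t$. By induction on $t$, no clipping then occurs and $\tilde\epsilon=\epsilon$. This proves (a).

We also have $\mathbb Ee^{\langle a,\tilde\epsilon\rangle}\le e^{\|a\|^2}$ for all $a$. Gaussian integration gives $\mathbb E\exp\big(\langle a,\tilde\epsilon\rangle^2/(8\|a\|^2)\big)\le\sqrt2$. Apply this to each coordinate of $\sum_t\tilde\epsilon_tv_t$ and use convexity of the exponential:
$$\mathbb E\exp\Big(\frac{\|\sum_t\tilde\epsilon_tv_t\|^2}{8\sum_t\|v_t\|^2}\Big)\le\sqrt2.$$
Markov's inequality proves (b). ∎

**Lemma 4 (Uniform cancellation).** *With probability at least $1-\delta$, the following hold for all epochs $k$, all $t\le n$, all intervals $I\subseteq\{1,\dots,n\}$, and all $w\in\mathbb R^d$:*

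*(a) $\|\sum_{i\le t}\epsilon_{k,i}g_{k,i}\|_\infty\le A(\varsigma+D_k)$;*

*(b) $|\sum_{i\in I}\epsilon_{k,i}|\le\Lambda\sqrt{|I|}$;*

*(c) $\|\sum_{i\in I}\epsilon_{k,i}(z_{\sigma_k(i)}(w)-g_{k,i})\|\le\Lambda\sqrt{|I|}\,\big(D_k+M\|w-w_{k,0}\|+\varsigma/T\big)$.*

*Proof.* Part (a) follows from Lemma 3(a) and $B_n\le\varsigma+D_k$. Each $z_i$ is $2M$-Lipschitz from $\ell_\infty$ to $\ell_2$, so (b) and (c) hold with $\Lambda=2\sqrt n$ by the triangle inequality. It remains to prove them with $\Lambda=C_1A^{3/2}$.

Lemma 3(b) with $x=4A$ gives (b), and gives (c) at $w=w_{k,0}$. For general $w=w_{k,0}+v$ we use Dudley's chaining method to bound
$$X(v)=\sum_{i\in I}\tilde\epsilon_i\big(z_{\sigma(i)}(w_{k,0}+v)-z_{\sigma(i)}(w_{k,0})\big).$$

Fix a radius $R$. For $\|v\|\le R$, let $\pi_j(v)$ round each coordinate toward zero to a multiple of $2^{-j}R$. Then $\pi_{-1}(v)=0$, the point $\pi_j(v)$ determines $\pi_{j-1}(v)$, and $\|\pi_j(v)-\pi_{j-1}(v)\|_\infty\le2^{-j}R$. The integer vector $a=2^j\pi_j(v)/R$ has $\|a\|_1\le\|a\|^2\le4^j$, so $\pi_j(v)$ takes at most $(2d+1)^{4^j}$ values.

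Apply Lemma 3(b) to each of these values with $x=4^{j+1}A$. Outside an event of probability $\sum_{j\ge0}2\big((2d+1)e^{-4A}\big)^{4^j}\le12\delta/(8T)^8$,
$$\|X(\pi_jv)-X(\pi_{j-1}v)\|\le CMR\sqrt{A|I|}\qquad\text{for all }j\ge0\text{ and }\|v\|\le R.$$
Sum over $0\le j\le J=\lceil\log_2n\rceil$. When $\tilde\epsilon=\epsilon$, the remainder satisfies $\|X(v)-X(\pi_Jv)\|\le2M2^{-J}R|I|\le2MR$. Since $J+1\le CA$,
$$\|X(v)\|\le CA^{3/2}MR\sqrt{|I|}.$$

Use the radii $R=2^l\varsigma/(MT)$ for $0\le l\le\lceil2\log_2T\rceil$. If $M\|v\|\le T\varsigma$, the smallest such $R\ge\|v\|$ has $MR\le2M\|v\|+\varsigma/T$. Otherwise Assumption 2 gives $\|X(v)\|\le2\varsigma|I|\le2M\|v\|$ directly. This proves (c).

The events of Lemma 3(a) fail with total probability at most $\delta/2$. There are at most $4T^4$ triples $(k,I,R)$, so all the other failure probabilities sum to less than $\delta/2$. ∎

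The notation of the last lemma is local to it and to Section A.3.

**Lemma 5 (A slope with traps).** *There are absolute constants $C_0,C_2,c_0$ for which the following holds, where $\lambda=C_2\log(2nT)\ge C_0$. Consider an adaptive ordering method with step sizes at most $\alpha_*=1/(1600\lambda)$. Let $N,r\ge1$ be integers such that either*

*(a) $T<Nr/8$, or*

*(b) $T\le c_0Nr^2/\lambda^2$, $\ r^2\le n/\lambda$, and at least one of $r^3\le n$ and $T\le n$ holds.*

*Then there is an instance on $\mathbb R^4$ with $L=M=C_0$, $\varsigma=C_0r$, $\mu=1/(C_0N)$ and $f(0)-f^*\le C_0N$ on which, with probability at least $1/2$,*
$$\|\nabla f(w_t)\|\ge\tfrac12\quad\text{and}\quad f(w_t)-f^*\ge N\qquad\text{for all }t\le T.$$

*Proof.* **Step 1: construction.** Write $w=(x,y)\in\mathbb R\times\mathbb R^3$. We use three functions.

- The slope $a$ has $a'(x)=\min\{x,0\}-1+\max\{x-10N,0\}$ and $\min a=0$.
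- The bump $p$ is zero outside $[0,8N]$ and has period 8 inside. On $[0,8]$, $p'$ linearly interpolates the values $0,4,4,-4,-4,0$ at the points $0,1,3,5,7,8$. Thus $0\le p\le12$.
- The switch is $q(y)=S(\|y\|-1)$. Here $S(u)=3u^2-2u^3$ on $[0,1]$, with $S=0$ to the left and $S=1$ to the right.

Set
$$f_i(x,y)=a(x)+\tfrac12\|y\|^2+p(x)q(y)+\Xi_i(x,y).$$
A *trap* is an interval $[s,s+2)$ with $s=8l+1$ and $0\le l<N$. In a trap, $p'=4$.

The noise term $\Xi_i$ uses vectors $\xi_{j,i}\in\mathbb R^3$ of norm $r$, in one of two forms.

*Plain noise* is used in case (a), and in case (b) when $T\le n$. It is $\Xi_i=\langle\xi_{1,i},y\rangle$. The whole line is regarded as a single segment, and all $N$ traps are called *counted*.

*Segmented noise* is used in case (b) when $T>n$. Let $K=\lceil T/n\rceil$, $J=2(K-1)$ and $h=\lfloor N/(4J)\rfloor$. Since $r^3\le n$,
$$\frac N{4J}\ge\frac{Nn}{8T}\ge\frac{n\lambda^2}{8c_0r^2}\ge r,$$
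so $h\ge r$. Starting at $x=0$, lay out $J$ consecutive segments, each made of four parts of length $8h$. The function $\chi_j$ vanishes outside segment $j$. It rises from 0 to 1 on the first part by a rescaled copy of $S$, equals 1 on the next two parts, and falls symmetrically on the last. Only the traps in third parts are *counted*, and there are $Jh\ge N/8$ of them.

Let $\varphi$ be odd with $\varphi'(u)=\min\{1,\max\{0,2-|u|\}\}$. Let $\phi(y)$ have coordinates $r\varphi(y_l/r)$, and put
$$\Xi_i=\sum_{j=1}^J\chi_j(x)\langle\xi_{j,i},\phi(y)\rangle.$$

In case (a), let the $\xi_{1,i}$ be equally spaced on a circle centered at the origin. In case (b), draw all $\xi_{j,i}$ independently and uniformly from the sphere of radius $r$.

Let $\bar\xi_j=\frac1n\sum_i\xi_{j,i}$, and call the instance *regular* if $\|\bar\xi_j\|\le1/4$ for all $j$. This always holds in case (a). In case (b), Hoeffding's inequality bounds the failure probability by $12Te^{-n/(96r^2)}\le12Te^{-\lambda/96}\le1/4$, for large $C_2$.

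**Step 2: a regular instance satisfies the assumptions.** We have $|\chi_j'|\le3/(16r)$, $\|\phi(y)\|\le\min\{\|y\|,3r\}$ and $\|D\phi\|\le1$. The derivatives $\chi_j'$ and $D\phi$ are Lipschitz with constants $C/r^2$ and $1/r$. Hence every $f_i$ has a $C$-Lipschitz gradient, and $\|\nabla\Xi_i\|\le2r$. The average $\bar\Xi$ of the noise terms satisfies $|\bar\Xi|\le\|y\|/4$ and $\|\nabla\bar\Xi\|\le1/2$.

On the strip $0\le x\le10N$, the function $f-\bar\Xi$ has $y$-gradient of norm at least $\|y\|$. Its $x$-derivative is $-1$ when $\|y\|\le1$. Therefore $\|\nabla f\|\ge\frac12\max\{1,\|y\|\}$ on the strip.

Off the strip, $f=a(x)+\frac12\|y+v\|^2-\frac12\|v\|^2$, where $v=\bar\xi_1$ for plain noise and $v=0$ for segmented noise. Everywhere $f\ge a(x)-1/32$, and $a\ge1/2$ on the strip. So $f^*=-\|v\|^2/2$, and:

- on the strip, $f-f^*\le24N\max\{1,\|y\|\}^2$;
- for $x<0$, $f-f^*=10N+\frac12\|\nabla f\|^2$ and $\|\nabla f\|\ge1$;
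- for $x>10N$, $f-f^*=\frac12\|\nabla f\|^2$.

This gives the stated parameters for an absolute constant $C_0$. At every point with $x<8N$ we have $\|\nabla f\|\ge1/2$ and $f-f^*\ge N$. It remains to show that the iterates stay in $\{x<8N\}$.

**Step 3: dynamics.** When $\|y\|\le r$, a step of size $\alpha$ gives
$$y^+=(1-\alpha\beta)y-\alpha\chi\xi,\qquad\beta\in[1,19],\quad\chi\in[0,1],\quad\|\xi\|=r.$$
Hence $\|y_t\|\le r$ for all $t$. Note that $\beta=1$ when $\|y\|\ge2$. In a counted trap, $\chi=1$ and $x^+=x+\alpha(1-4q(y))$.

Let $[s,s+2)$ be a counted trap. A step from $x<s$ lands at $x^+\le s+5\alpha_*$. Indeed, from $x<0$ it lands at or below $\alpha_*$. From a part on which some $\chi_j$ varies, it advances by at most $\alpha_*(5+r)<8h$, and these parts end at least $8h$ before $s$. From any other point it advances by at most $5\alpha_*$.

The *crossing* of a trap consists of the steps between the first time $x\ge s$ and the first time $x\ge s+2$. Crossings of different traps are disjoint.

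**Step 4: case (a).** Let $\Phi=x-\|y\|/r$, and consider a step from inside a trap.

- If $\|y\|<2$, then $x^+-x\le\alpha$ and $\|y^+\|-\|y\|\ge\alpha r-4$. So $\Phi$ increases by at most $4/r$.
- If $\|y\|\ge2$, then $x^+-x=-3\alpha$ and $\|y^+\|-\|y\|\ge-2\alpha r$. So $\Phi$ does not increase.

At the last entry into the trap during its crossing, $\Phi\le s+1/2$. At the end of the crossing, $\Phi\ge s+1$. Each crossing therefore takes at least $r/8$ steps, and reaching $x\ge8N$ takes at least $Nr/8>T$ steps.

**Step 5: one trap in case (b).** Probabilities are now over both the noise vectors and the method's seed. Call a step a *repeat* for segment $j$ if it is taken in that segment with an index already used there. Whether a step is a repeat is determined before its gradient is observed. On any other step in segment $j$, the vector $\xi_{j,i_t}$ is uniform on the sphere, given the past and the choice of $i_t$ and $\alpha_t$.

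We adapt the classical potential argument for the transience of three-dimensional random walks. Let $g(u)=\sqrt{1+u^2}$ and $\Gamma(y)=1/g(\|y\|)$. If $\zeta$ is uniform on the unit sphere of $\mathbb R^3$, its projection on any unit vector is uniform on $[-1,1]$. Integrating, for $\varrho\ge0$,
$$\mathbb E\,\Gamma(y+\varrho\zeta)=\frac2{g(\|y\|+\varrho)+g(\|y\|-\varrho)}.$$
The denominator is nondecreasing in $\varrho$ because $g$ is convex, and $g''\ge1/32$ on $[-3,3]$. It follows that
$$\mathbb E\,\Gamma(y+\varrho\zeta)\le\Gamma(y)-\frac{\min\{\varrho,1\}^2}{400}\,\mathbf 1_{\|y\|\le2}.$$
Also $\Gamma((1-\alpha\beta)y)\le\Gamma(y)/(1-19\alpha)\le e^{\lambda\alpha}\Gamma(y)$.

For a counted trap $[s,s+2)$ define
$$\Psi=e^{\lambda(x-s-2)}(1+\Gamma(y)),\qquad\tau=\frac{r^2}{800\lambda^2}.$$
Consider a step of its crossing that is not a repeat for its segment.

- If $x<s$, then $\Psi^+\le e^{-\lambda}$ by Step 3.
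- If $x\ge s$ and $\|y\|\ge2$, then $\mathbb E\Psi^+\le e^{-3\lambda\alpha+\lambda\alpha}\Psi\le\Psi$.
- If $x\ge s$ and $\|y\|<2$, then $\mathbb E\Psi^+\le\exp\big(2\lambda\alpha-\min\{\alpha r,1\}^2/800\big)\Psi\le e^{1/\tau}\Psi$. The last inequality uses $\alpha\le\alpha_*$ when $\alpha r\ge1$, and maximizes the quadratic otherwise.

In every case $\mathbb E\Psi^+\le e^{1/\tau}\Psi+e^{-\lambda}$. At the start of the crossing, $\Psi\le e^{-\lambda}$.

Call the trap *quick* if its crossing is completed by time $T$, takes at most $\tau$ steps, and contains no repeat for its segment. Freeze $\Psi$ when the crossing ends, at which point $\Psi\ge1$. Set $\Psi$ to zero if a repeat or the end of the run comes first. The same recursion holds for this modified process. After $\lfloor\tau\rfloor$ steps, Markov's inequality gives
$$\Pr(\text{quick})\le e(\tau+1)e^{-\lambda}\le1/16,$$
because $\tau\le n$ and $C_2$ is large.

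**Step 6: counting traps in case (b).** Let $N'\ge N/8$ be the number of counted traps, and suppose that $x_t\ge8N$ for some $t\le T$.

With plain noise there is only one epoch, so no step is a repeat. With segmented noise, associate to each segment the steps between the first passage of its left end and the first passage of its right end. These time intervals are disjoint, so at most $K-1=J/2$ of them meet two epochs. For any other segment, all steps taken in it before the first passage of its right end lie in one epoch, and so none of them is a repeat.

In either case, at least $N'/2$ counted traps are crossed without a repeat. For $c_0=1/25600$, at most $T/\tau\le800c_0N\le N'/4$ crossings take more than $\tau$ steps. So at least $N'/4$ traps are quick. By Step 5 and Markov's inequality, this has probability at most $1/4$.

With probability at least $1/2$, the instance is therefore regular and $x_t<8N$ for all $t\le T$. By averaging, there is a fixed regular instance on which this holds with probability at least $1/2$ over the method's seed. ∎
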